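# ONE PALINDROME AND ONE SEARCH: A SHORT PROOF OF THE EXACT-AUC MINIMAX CURVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the exact-AUC minimax theorem for adaptive group testing (Anonymous, 2026). With $s\ge2$ positives, $d\ge2s$ items, and $\Delta=s(d-s)\min\{\mathrm{AUC},1-\mathrm{AUC}\}$, the theorem gives a query budget of $\Theta(\min\{\Delta,s\}+s\log(1+\Delta/s^2))$ when $\Delta\ge2$, and zero otherwise. The original proof uses two algorithms and four hard families. Here one of each suffices. The algorithm finds the gaps between positives by doubling search. The hard family writes an unrestricted group-testing instance next to its mirror image, which makes AUC independent of the instance. The proof covers every feasible AUC, allows randomized algorithms with error $1/3$, and gives explicit constants. Searching the gaps in the opposite order also attains the curve when AUC is withheld.

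## 1 INTRODUCTION

If the labels in a ranked list read the same in both directions, its AUC is exactly $1/2$, whatever the first half contains. An algorithm told this AUC must still solve an ordinary group-testing problem on that half. Can the same observation explain the cost of recovery at every other AUC? We show that it can, after adding a fixed prefix and suffix.

Write the labels in ranking order as a binary word with $s$ ones and $h=d-s$ zeros. A query returns the OR of any chosen letters. The *displacement* $D$ counts the pairs in which a zero precedes a one, so

$$\mathrm{AUC}=1-\frac{D}{sh},\qquad \Delta=\min\{D,sh-D\}.$$

Anonymous (2026, Theorem 1) determined the order of the minimax query budget for every $D$. Our contribution is a simpler proof of that result.

**One reduction gives the whole lower bound.** For $2\le D\le sh/2$, we construct words of displacement exactly $D$ in the form

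$$(\text{fixed prefix})\;(\text{palindrome})\;(\text{fixed suffix}).$$

One division with remainder determines the number of zeros in the palindrome and the displacement of the suffix. The linear, plateau, and logarithmic regimes all follow from the standard lower bound for unrestricted group testing.

**One search gives the whole upper bound.** Displacement is a weighted sum of the gaps between positives. Doubling search finds each gap at logarithmic cost, and the AM–GM inequality bounds the total.

**Related work.** The closest work, and the only earlier proof known to us, is Anonymous (2026). It already uses pairs of ranks with a common sum to hold AUC fixed, and our palindrome is a form of that idea. The new step is a single query-preserving reduction valid at every displacement. That paper also observes the forced positive prefix, applies AM–GM to the positive ranks, and alternates between the two ranking directions.

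Our other ingredients are standard. Doubling search appears in Bentley and Yao (1976), and Bar-Noy et al. (1994) use doubling in group testing. Wolf (1985) connects group testing with run-length coding. Lemma 3 combines the counting bound (Baldassini et al., 2013, Theorem 3.1) with the single-negative example (Gonen et al., 2022, Theorem 4). We prove each of these tools in the form needed.

## 2 Problem Setup and Binary Words

Throughout, $h\ge s\ge2$, $[d]=\{1,\dots,d\}$, and $\log$ is the natural logarithm. Displacement $D(w)$ is defined as above for a binary word of any length. We write $|w|_0$ and $|w|_1$ for its numbers of zeros and ones, and $w^{\mathrm{rev}}$ for its reversal.

**Minimax budgets.** The *budget* of a known family of words is the least $t$ for which some adaptive randomized algorithm always uses at most $t$ OR queries on the family and recovers each member with probability at least $2/3$. We use two budgets:

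- $M(d,s,D)$, for the class $\mathcal C_D$ of words with $s$ ones, $h$ zeros, and displacement $D$;
- $G(r,a)$, for all words with $r$ ones and $a$ zeros.

**Concatenation, reversal, and feasibility.** Counting zero–one pairs gives

$$D(uv)=D(u)+|u|_0|v|_1+D(v),\qquad D(w)+D(w^{\mathrm{rev}})=|w|_0|w|_1. \tag{1}$$

In particular, a palindrome $w$ has displacement $|w|_0|w|_1/2$. Since reversal only renames positions, $M(d,s,D)=M(d,s,sh-D)$.

Words with $p$ ones and $z$ zeros realize every integer displacement in $[0,pz]$. Indeed, adjacent swaps $10\to01$ lead from $1^p0^z$ to $0^z1^p$, and each adds one to the displacement.

**Gaps and endpoints.** Number the gaps of a word from the right:

$$w=0^{g_s}1\,0^{g_{s-1}}1\cdots0^{g_1}1\,0^{g_0},\qquad D(w)=\sum_{j=1}^s jg_j. \tag{2}$$

The values $g_1,\dots,g_s$ determine $w$, and $g_j=0$ for $j>D$. For $D\in\{0,1\}$, equation (2) forces $g_1=D$ and $g_2=\dots=g_s=0$. These two classes are therefore singletons and need no queries.

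## 3 The Minimax Curve

Put

$$F_s(x)=\min\{x,s\}+s\log(1+x/s^2).$$

**Theorem 1** (Exact-AUC minimax complexity, with explicit constants)**.** *Let $s\ge2$, $d\ge2s$, and $0\le D\le sh$ be integers. If $\Delta\in\{0,1\}$, then $M(d,s,D)=0$. Otherwise,*

$$\frac{F_s(\Delta)}{105}\le M(d,s,D)\le6F_s(\Delta).$$

*The upper bound is attained deterministically and without error.*

Table 1 compares the two proofs.

Table 1: Ingredients of the original proof and their replacements.

| Bound | Anonymous (2026), Appendix A | This paper |
|---|---|---|
| Upper | Singleton tests for $D\le s$; weighted candidate search and a class-size estimate for $D\ge s$ | Doubling search on gaps |
| Lower | Negative pairs; shifted blocks; positive pairs with odd and even corrections; a separate family for $s=2$ | One palindromic embedding |

By reversal and the endpoint argument, we may assume $2\le D=\Delta\le sh/2$.

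### 3.1 UPPER BOUND FROM GAP LENGTHS

An unknown integer $g\ge0$ can be found by questions of the form "is $g<y$?" Ask them for $y=1,3,7,\dots$ until the answer is yes. This takes $i+1$ questions, where $i=\lfloor\log_2(1+g)\rfloor$, and leaves $2^i$ possible values. Bisection takes $i$ more. The cost of this *doubling search* is

$$2i+1\le1+3\log(1+g). \tag{3}$$

**Lemma 1** (Total gap cost)**.** *For a word in $\mathcal C_D$ with $D\ge1$, and $n=\min\{D,s\}$,*

$$\sum_{j=1}^n\log(1+g_j)\le F_s(D)+1.$$

*Proof.* By AM–GM and equation (2),

$$n!\prod_{j=1}^n(1+g_j)=\prod_{j=1}^n(j+jg_j)\le(n+D/n)^n.$$

Since $n!\ge(n/e)^n$, the sum is at most $n+n\log(1+D/n^2)$. This equals $F_s(D)$ if $n=s$, and is at most $D+1\le F_s(D)+1$ if $n=D$. □

By equation (2), the word starts with $s-n$ ones. Find $g_n,\dots,g_1$ in that order by doubling search. To find $g_j$, let $p$ be the length of the prefix recovered so far, initially $s-n$. The next one is at position $p+g_j+1$, so the pool $\{p+1,\dots,p+y\}\cap[d]$ is positive exactly when $g_j<y$. Equation (3), Lemma 1, and $2\le n\le F_s(D)$ give

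$$M(d,s,D)\le n+3\bigl(F_s(D)+1\bigr)\le6F_s(D). \tag{4}$$

### 3.2 A PALINDROME AT EVERY DISPLACEMENT

**Lemma 2** (Embedding unrestricted group testing)**.** *Let $2\le D\le sh/2$, and set*

$$k=\min\{s,\lfloor D/2\rfloor+1\},\qquad r=\max\{1,\lfloor k/4\rfloor\}.$$

*There is an integer $a\ge rD/k^2$ such that $M(d,s,D)\ge G(r,a)$.*

*Proof.* We have $1\le r\le k/2$ and $2(k-1)\le D\le kh/2$. The last inequality is the hypothesis if $k=s$; otherwise $D\le2k-1\le k(k+1)/2\le kh/2$. Hence $2\le D/(k-r)\le h$, and division with remainder gives

$$D=m(k-r)+b,\qquad 0\le b<k-r,\qquad 2\le m\le h,$$

with $b=0$ if $m=h$.

The remainder satisfies $b\le(k-2r)(h-m)$. If $r=1$, this holds because $b\le k-2$ and $b$ vanishes when $m=h$. Otherwise $k-2r\ge k/2$, so $b=D-m(k-r)\le h(k-2r)-m(k-2r)$. By feasibility (Section 2), we can fix a word $v$ with $k-2r$ ones, $h-m$ zeros, and displacement $b$.

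Let $a=\lfloor m/2\rfloor$. For any word $x$ with $r$ ones and $a$ zeros, define

$$W(x)=1^{s-k}\;\underbrace{x\;0^{m-2a}\;x^{\mathrm{rev}}}_{\text{palindrome}}\;v. \tag{5}$$

The palindrome has $2r$ ones and $m$ zeros, so $W(x)$ has $s$ ones and $h$ zeros. By equation (1),

$$D(W(x))=mr+m(k-2r)+b=D.$$

Each position of $W(x)$ holds either a constant or a copy of a fixed position of $x$. An OR query to $W(x)$ can therefore be answered with at most one OR query to $x$. Recovering $W(x)$ recovers $x$, so $M(d,s,D)\ge G(r,a)$.

Finally, $\lfloor y\rfloor\ge y/2$ for $y\ge1$, and $4r(k-r)\le k^2$. Thus

$$a=\left\lfloor\frac{D}{2(k-r)}\right\rfloor\ge\frac{D}{4(k-r)}\ge\frac{rD}{k^2}.\qquad\square$$

For example, $s=h=8$ and $D=27$ give $k=8$, $r=2$, and $27=4\cdot6+3$. We may take $W(x)=x\,x^{\mathrm{rev}}\,10111000$, where $x$ is any word with two ones and two zeros. All six choices have displacement $8+16+3=27$.

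### 3.3 COMPLETING THE LOWER BOUND

**Lemma 3** (Unrestricted recovery)**.** *For all integers $r,a\ge1$,*

$$r\bigl(1+\log(1+a/r)\bigr)\le5\,G(r,a).$$

*Proof.* Let $t=G(r,a)$. Given any family of words with $r$ ones and $a$ zeros, averaging over the random seed yields a deterministic tree of depth at most $t$ that is correct on at least two thirds of that family.

First take the $r+1$ words whose ones all lie in $[r+1]$. A query missing $[r+1]$ is negative on all of them and can be skipped. Any other query is negative on at most one. So at most $t$ of these words leave the all-positive path, and the rest receive a common output. Hence $t+1\ge2(r+1)/3$, which gives $t\ge(2r-1)/3\ge r/3$. In particular, $t\ge1$.

Next take all $\binom{r+a}{r}$ words. A tree of depth at most $t$ has at most $2^t$ leaves, so

$$(1+a/r)^r\le\binom{r+a}{r}\le\tfrac32\,2^t\le e^{2t}.$$

Add the resulting inequality $r\log(1+a/r)\le2t$ to $r\le3t$. □

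*Proof of Theorem 1.* The upper bound is equation (4). For the lower bound, take $k,r,a$ from Lemma 2. Then

$$F_s(D)\le3k\bigl(1+\log(1+D/k^2)\bigr).$$

This is immediate if $k=s$; otherwise $D<2k$ and $F_s(D)\le D+D/s\le3k$. Since $k\le4r+3\le7r$ and $D/k^2\le a/r$, Lemmas 3 and 2 give

$$F_s(D)\le21r\bigl(1+\log(1+a/r)\bigr)\le105\,G(r,a)\le105\,M(d,s,D).\qquad\square$$

## 4 Recovery with Unknown AUC

The search in Section 3.1 uses $D$ only to skip the initial ones. Searching from the right removes this dependence and also yields Theorem 2 of Anonymous (2026).

**Theorem 2** (AUC-oblivious gap search)**.** *A deterministic algorithm that is not given $D$ recovers every word with $s$ ones and $h$ zeros in at most $14(1+F_s(\Delta))$ queries. Its cost on every class $\mathcal C_D$ is therefore $O(1+M(d,s,D))$.*

*Proof.* The last one is at position $s+z$, where $z=g_1+\dots+g_s$. Find $z$ by doubling search: $z<y$ exactly when the pool of all positions at least $s+y$ is negative.

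Then find $g_1,g_2,\dots$ by doubling search. If $j<s$ and the $j$th one from the right is at position $p$, the pool $\{p-y,\dots,p-1\}\cap[d]$ is positive exactly when $g_j<y$. Stop once the gaps found sum to $z$, or when only $g_s$ remains, since subtraction determines it.

For $D=0$, this takes one query. Otherwise only gaps with $j\le n=\min\{D,s\}$ are searched, and $1+z\le\prod_{j=1}^n(1+g_j)$. By equation (3) and Lemma 1, the cost is at most

$$1+n+6\bigl(F_s(D)+1\bigr)\le7\bigl(1+F_s(D)\bigr).$$

Run this procedure on $w$ and on $w^{\mathrm{rev}}$, taking one query from each in turn until either finishes. One of these words has displacement $\Delta$, which proves the query bound. The comparison with $M$ follows from Theorem 1 and $F_s(0)\le F_s(1)\le3/2$. □

**Conclusion.** Every nonsingleton exact-AUC class contains a mirrored copy of an unrestricted group-testing problem that is, up to a constant factor, as hard as the whole class. Doubling search on the gaps matches this bound at every AUC.

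## AI USE STATEMENT

An AI language model developed the proofs and wrote this paper. The proofs have not been checked with a proof assistant.
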